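\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage[english]{babel}
\def\<{\langle}\def\>{\rangle}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\He}{He}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\rf}[1]{\par\vspace{2mm}\noindent\textsc{#1}}
\title{Dimension-free normal approximation of Gaussian scale mixtures with log-concave mixing distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a random positive definite matrix with a log-concave distribution and mean $I_n$. Let $\eps$ be the Hilbert--Schmidt norm of its covariance operator and $\delta$ the mean of its smallest eigenvalue. We prove that $k$ observations, independent and $N(0,V)$ given $V$, are within $24k\eps/\delta^2$ of the standard normal distribution in total variation. For $k\geq2$ their distance to every centered normal distribution is at least $c\min(1,k\eps)$, where $c$ is absolute. When $\delta$ is bounded below, this gives the exact order of the best approximation, uniformly in the dimension, and shows that the fourth cumulant governs it. For $k=1$ this lower bound holds for commuting and for orthogonally invariant $V$, but it fails in general because the mixing distribution is not identifiable.

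\noindent\textsc{Keywords:} Gaussian scale mixture, total variation, fourth moment theorem, log-concavity, moment map.
\newline\textsc{AMS Classification MSC2020:} Primary 62E17, Secondary 60F05, 62H10.
\end{abstract}

\section{Introduction}

Let $V$ be a random positive definite matrix of order $n$, independent of $Z\sim N(0,I_n)$. Letac and Massam (2018) look for a normal distribution which can replace the Gaussian scale mixture $V^{1/2}Z$ when little is known about $V$. For square integrable densities they prove that a best approximation in $L^2(\R^n)$ exists. The question behind their work is how much is lost by the replacement. We measure the loss in total variation, which does not depend on the units and can be compared across dimensions:
$$\Delta(V)=\inf_t d_{TV}(V^{1/2}Z,\,t^{1/2}Z),\qquad \Delta_k(V)=\Delta(I_k\otimes V).$$
Here $t$ runs over the positive definite matrices, and $\Delta_k$ corresponds to $k$ observations sharing the same $V$. After a linear change of variable we may take $\E(V)=I_n$.

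The available general bounds are at best of order $\E\|V-I_n\|^2$, which is the \emph{trace} of the covariance operator of $V$. They are useful only when a typical component $N(0,V)$ is already close to $N(0,I_n)$. In high dimension, however, a mixture can be nearly normal while its components are nearly singular with respect to each other. We show that for log-concave $V$ the trace can be replaced by the \emph{Hilbert--Schmidt norm} $\eps$ of the same operator, which can be smaller by a factor of order $n$. If $\delta$ is the mean of the smallest eigenvalue of $V$, we obtain
\begin{equation}\label{MAIN}
c\,\min(1,k\eps)\leq\Delta_k(V)\leq\frac{24\,k\eps}{\delta^2}\qquad(n\geq1,\ k\geq2).
\end{equation}
The upper bound also holds for $k=1$. For $k\geq 2$, the number $k\eps$ is the norm of the fourth cumulant of the observations, up to a factor $3$. Thus, for log-concave $V$ with $\delta$ bounded below, $k\geq2$ observations are asymptotically normal if and only if this norm tends to zero, however fast $n$ and $k$ grow.

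Section 2 reviews earlier work and introduces a coefficient $\eta$ attached to a random vector. In Section 3, Theorem 3.2 bounds $\Delta(V)$ in terms of $\eta(V)$: from above when $V$ is bounded below, and from below when the fourth cumulant is comparable to $\eta(V)$. In Section 4, Theorem 4.2 bounds $\eta$ for every Lipschitz image of a log-concave vector. Section 5 contains the main result, Theorem 5.1, which includes \eqref{MAIN} and our lower bounds for $k=1$. It also treats other parametrizations, among them the $G$-Wishart prior on an arbitrary graph. It ends with an example where one observation is asymptotically normal and two are not. The method throughout is to integrate by parts with respect to the mixing distribution.

\section{Cumulants and Stein kernels: a review}

We write $\mathcal S$ for the symmetric matrices of order $n$, $\mathcal P$ for the positive definite ones, and $a^*$ for the transpose of $a$. Inequalities between symmetric matrices are those of quadratic forms. For a vector, an operator or a tensor, $\|\cdot\|$ is always the square root of the sum of the squared entries in an orthonormal basis. A random vector is log-concave if it has a log-concave density on some affine subspace. The letters $c,C$ denote positive absolute constants which may change from line to line.

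Suppose that $\E(V)=I_n$ and $\E\|V\|^2<\infty$. Let $A=V-I_n$, let $A_1$ be an independent copy of $A$, and let $\Cov V$ be the covariance operator of $V$ on $\mathcal S$. We put
$$\eps=\eps(V)=\|\Cov V\|=\left(\E\<A,A_1\>^2\right)^{1/2}.$$
The fourth cumulant $\kappa$ of $V^{1/2}Z$ is the tensor
$$\kappa_{abcd}=\E(A_{ab}A_{cd}+A_{ac}A_{bd}+A_{ad}A_{bc}).$$
In other words $\kappa=3\Sym\E(A\otimes A)$, where $\Sym$ averages over the permutations of the indices. Therefore
\begin{equation}\label{KAPPA}
\|\kappa\|\leq3\eps,\qquad\|\kappa\|^2=3\eps^2+6\beta,\qquad\text{where }\beta=\E\tr(AA_1AA_1).
\end{equation}

For $n=1$, Favaro, Hanin, Marinucci, Nourdin and Peccati (2025) bound the total variation distance to $Z$ by a multiple of $\Var V$. For general $n$, following Wasserstein estimates of Trevisan (2023), Celli and Peccati (2025, Theorem 3) obtain the bound $C_n(\E\|A\|^8)^{1/4}$. Here $C_n$ depends on $n$, and the second factor is at least $\tr\Cov V$. High-dimensional results are known for particular models built from Gaussian matrices, see Li and Woodruff (2021) and Brennan, Bresler and Huang (2021). The model for a two-sided estimate by cumulants is the optimal fourth moment theorem of Nourdin and Peccati (2015), which concerns a real variable in a fixed Wiener chaos.

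For a square integrable random vector $W$ in a Euclidean space, let $\eta(W)\in[0,\infty]$ be the smallest number such that
\begin{equation}\label{ETA}
|\E\<W-\E W,G(W)\>|\leq\eta(W)\left(\E\|G'(W)\|^2\right)^{1/2}
\end{equation}
for every $C^1$ vector field $G$ with bounded differential. This coefficient is familiar in other contexts. It is at most the $L^2$ norm of any Stein kernel of $W$, and it is finite under a Poincar\'e inequality (Courtade, Fathi and Pananjady, 2019). Klartag and Lehec (2025) proved the thin-shell conjecture by bounding it for isotropic log-concave vectors. Taking $G(w)=(\Cov W)w$ in \eqref{ETA}, and rescaling $G$, we get respectively
\begin{equation}\label{SCALE}
\|\Cov W\|\leq\eta(W),\qquad\eta(w+sW)=s^2\eta(W)\quad(s>0).
\end{equation}

We need three facts about normal distributions. First, the Hermite tensors $\He_2,\He_4$ satisfy $\E\<u,\He_j(Z)\>^2=j!\|u\|^2$ for symmetric $u$, and
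\begin{equation}\label{HERMITE}
\E\He_2(v^{1/2}Z)=v-I_n,\qquad\E\He_4(v^{1/2}Z)=3\Sym\left((v-I_n)^{\otimes2}\right).
\end{equation}
Second, by hypercontractivity, a polynomial $p$ of degree at most four satisfies
\begin{equation}\label{HYPER}
\E\,p(Z)^{2j}\leq C\left(\E\,p(Z)^2\right)^j\qquad(1\leq j\leq6).
\end{equation}
Third, Devroye, Mehrabian and Reddad (2018) prove that
\begin{equation}\label{DMR}
d_{TV}(t^{1/2}Z,Z)\geq\tfrac1{100}\min(1,\|t-I_n\|).
\end{equation}

\section{The normal approximation in total variation}

For $h$ measurable on $\R^n$ with at most polynomial growth, define $F_h(v)=\E\,h(v^{1/2}Z)$. This function is smooth on $\mathcal P$. Everything rests on the fact that its Hessian is controlled in Hilbert--Schmidt norm, and not only in operator norm.

\head{Lemma 3.1.} If $v\geq\lambda I_n$ with $\lambda>0$, then
$$\|F_h'(v)\|^2\leq\frac{F_{h^2}(v)}{2\lambda^2},\qquad\|F_h''(v)\|^2\leq\frac{3F_{h^2}(v)}{2\lambda^4}.$$

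\head{Proof.} The heat equation for the normal density gives
$$F_h'(I_n)=\tfrac12\E(h(Z)\He_2(Z)),\qquad F_h''(I_n)=\tfrac14\E(h(Z)\He_4(Z)).$$
Pairing with a symmetric tensor of norm one and using Cauchy--Schwarz settles the case $v=I_n$, $\lambda=1$. In general $F_h(w)=F_{\tilde h}(v^{-1/2}wv^{-1/2})$ with $\tilde h(x)=h(v^{1/2}x)$, and the linear map $w\mapsto v^{-1/2}wv^{-1/2}$ has operator norm at most $1/\lambda$. \hfill$\square$

\head{Theorem 3.2.} Let $V$ be a square integrable random element of $\mathcal P$, with mean $\Sigma$ and with $\eta=\eta(V)<\infty$.
\begin{enumerate}
\item If $V\geq\lambda I_n$ almost surely, where $\lambda>0$, then
$$d_{TV}(V^{1/2}Z,\Sigma^{1/2}Z)\leq\frac{\eta}{3\lambda^2}.$$
\item If $\Sigma=I_n$ and $\|\kappa\|\geq\rho\eta$ for some $0<\rho\leq1$, then
$$\Delta(V)\geq c\rho^9\min(1,\eta).$$
\end{enumerate}

\head{Proof.} Put $V_s=\Sigma+s(V-\Sigma)$ for $0\leq s\leq1$. To prove 1., take $h$ bounded and write
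$$\E F_h(V)-F_h(\Sigma)=\int_0^1\E\<V-\Sigma,F_h'(V_s)\>ds.$$
By Lemma 3.1, the field $G(v)=F_h'(\Sigma+s(v-\Sigma))$ and its differential are bounded on $\{v\geq\lambda I_n/4\}$. Multiply $G$ by a mollification, at scale $\lambda/4$, of the indicator of $\{v\geq\lambda I_n/2\}$. This gives an admissible field on $\mathcal S$ which equals $G$ near the support of $V$. Hence \eqref{ETA} yields
\begin{equation}\label{BASIC}
|\E F_h(V)-F_h(\Sigma)|\leq\eta\int_0^1s\left(\E\|F_h''(V_s)\|^2\right)^{1/2}ds.
\end{equation}
Take $h={\bf1}_B-\frac12$ for a Borel set $B$. Since $V_s\geq\lambda I_n$, the right-hand side is at most $\frac14\sqrt{3/2}\,\eta/\lambda^2\leq\eta/(3\lambda^2)$.

To prove 2., we may suppose $\eta>0$. Let $M=M_0/\rho^2$, where $M_0$ is a large absolute constant. We first assume that
\begin{equation}\label{REDUCE}
V\geq\tfrac12I_n,\qquad\eta\leq M^{-3},
\end{equation}
and show that $\Delta(V)\geq\rho\eta/(4M)$.

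Let $T=\<\kappa,\He_4\>/\|\kappa\|$. By \eqref{HERMITE},
$$F_T(v)=\frac{3\<\kappa,(v-I_n)^{\otimes2}\>}{\|\kappa\|},\qquad\E F_T(V)=\|\kappa\|,\qquad\|F_T''\|=6.$$
Let $T_M=\max(-M,\min(T,M))$ and $R=T-T_M$, so that $|R|\leq T^2/M$. Since $F_T'$ is affine, \eqref{BASIC} also holds for $h=R$. Put $q=F_{T^2}$. Apply Lemma 3.1 first to $T_M$, and then to $R$ together with \eqref{HYPER}. For $v\geq I_n/2$ this gives
\begin{equation}\label{TWO}
\|F_R''(v)\|\leq C\min\left(M,\frac{q(v)}M\right).
\end{equation}
By \eqref{HYPER} and the Paley--Zygmund inequality, $\Pr(T(v^{1/2}Z)^2\geq q(v)/2)\geq c$ for every $v$. Using part 1. for $V_s$, and then the twelfth moment of $T(Z)$, we obtain
$$\Pr(q(V_s)>\sqrt M)\leq C\Pr\left(T(V_s^{1/2}Z)^2\geq\tfrac12\sqrt M\right)\leq C(\eta+M^{-3})\leq CM^{-3}.$$
With \eqref{TWO} this shows that $\E\|F_R''(V_s)\|^2\leq C/M$. So \eqref{BASIC} gives
\begin{equation}\label{REST}
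|\E F_R(V)-F_R(I_n)|\leq C\eta/\sqrt M.
\end{equation}

Now fix $t\in\mathcal P$ and put $d=d_{TV}(V^{1/2}Z,t^{1/2}Z)$. If $d\geq\eta$ there is nothing to prove. Otherwise part 1. and \eqref{DMR} give $\|t-I_n\|\leq C\eta\leq1/2$. The $\chi^2$ divergence of $N(0,t)$ from $N(0,I_n)$ is then
$$\det(I_n-(t-I_n)^2)^{-1/2}-1\leq\|t-I_n\|^2.$$
Since $\E R(Z)^2\leq C/M^2$, Cauchy--Schwarz gives $|F_R(t)-F_R(I_n)|\leq C\eta/M$. We also have $|F_T(t)|\leq3\|t-I_n\|^2\leq C\eta^2$. Together with \eqref{REST}, these estimates give
$$2Md\geq\E F_{T_M}(V)-F_{T_M}(t)\geq\|\kappa\|-\frac{C\eta}{\sqrt M}\geq\frac{\rho\eta}2$$
if $M_0$ is large enough. This is the claim under \eqref{REDUCE}.

In the general case, $V_s^{1/2}Z$ has the distribution of $\sqrt s\,V^{1/2}Z+\sqrt{1-s}\,Z_1$, with $Z_1$ an independent copy of $Z$. This operation contracts total variation and preserves the family of centered normal distributions. Hence $\Delta(V_s)\leq\Delta(V)$. It multiplies both $\kappa$ and $\eta$ by $s^2$. For $s^2=\min(1/4,M^{-3}/\eta)$ the matrix $V_s$ satisfies \eqref{REDUCE}, and therefore
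$$\Delta(V)\geq\frac{\rho}{4M}\min\left(\frac\eta4,M^{-3}\right)\geq c\rho^9\min(1,\eta).\eqno\square$$

\section{Lipschitz images of log-concave vectors}

\subsection{The moment map}

Let $\Theta$ be a centered random vector of $\R^m$ with density $e^{-U}$, where $U$ is smooth and
\begin{equation}\label{REG}
aI_m\leq U''\leq bI_m,\qquad0<a<b<\infty.
\end{equation}
The next lemma collects ideas from convex geometry. The function $\varphi$ is the moment map of Cordero-Erausquin and Klartag (2015), whose Hessian was recognized as a Stein kernel by Fathi (2019). Part 2. is due to Kolesnikov (2014), and equation \eqref{LH} below appears in Klartag (2014). Part 3. and its proof come from the work of Chen and Klartag (2026) and Letwin (2026) on the thin-shell inequality. We give a proof because we need these facts together with the two-sided bound of part 1.

\head{Lemma 4.1.} Under \eqref{REG}, the following holds.
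\begin{enumerate}
\item There is a smooth $\varphi$ on $\R^m$, with Hessian $H$ satisfying $b^{-1}I_m\leq H\leq a^{-1}I_m$, such that $\nu=e^{-\varphi}dy$ is a probability and $\nabla\varphi(Y)\sim\Theta$ when $Y\sim\nu$.
\item Let $\Gamma(f,g)=\<H^{-1}\nabla f,\nabla g\>$ and $\Gamma(f)=\Gamma(f,f)$. Let $(P_t)$ be the Markov semigroup of the Dirichlet form $\int\Gamma(f)d\nu$. For smooth Lipschitz $f$,
$$\Gamma(P_tf)\leq e^{-t}P_t\Gamma(f).$$
\item We have $\int\|H\|^2d\nu\leq2\|\Cov\Theta\|^2$.
\end{enumerate}

\head{Proof.} For 1., we use the contraction theorem of Caffarelli (2000): if $U_1''\leq\alpha_1 I_m$ and $U_2''\geq\alpha_2 I_m$ with $\alpha_1,\alpha_2>0$, the Brenier map from the probability $e^{-U_1}$ to the probability $e^{-U_2}$ is $\sqrt{\alpha_1/\alpha_2}$-Lipschitz.

Let $\mathcal K$ be the set of $C^1$ functions $\varphi$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $b^{-1}I_m\leq\varphi''\leq a^{-1}I_m$ in the sense of distributions. It is convex, and compact for local $C^1$ convergence. For $\varphi\in\mathcal K$, let $\nabla\tilde\varphi$ be the Brenier map from the probability proportional to $e^{-\varphi}$ to $e^{-U}$. It is $1/a$-Lipschitz and its inverse is $b$-Lipschitz. Subtracting from $\tilde\varphi$ its affine part at the origin therefore defines a map of $\mathcal K$ into itself. This map is continuous, by compactness and uniqueness of the Brenier map. The Schauder--Tychonoff theorem gives a fixed point $\varphi$.

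For this $\varphi$, a translate of $\nabla\varphi$ transports the normalized $e^{-\varphi}$ to $e^{-U}$. The translation is zero, because $\E\Theta=0$ and $\int\nabla\varphi\,e^{-\varphi}dy=0$. After adding a constant to $\varphi$ we have
\begin{equation}\label{MA}
\log\det H=-\varphi+U(\nabla\varphi).
\end{equation}
The right-hand side is locally Lipschitz and $\varphi$ is strongly convex. So $\varphi$ is locally $C^{2,\alpha}$ by Caffarelli (1990), and then smooth by Schauder estimates.

For the other two parts, subscripts on $\varphi,U,f$ denote partial derivatives, $H^{ij}$ are the entries of $H^{-1}$, and repeated indices are summed. By \eqref{MA}, the generator of the Dirichlet form is
$$\mathcal Lf=H^{ij}f_{ij}-U_j(\nabla\varphi)f_j.$$
Let $Q_{ij}=\tr(H^{-1}\partial_iH\,H^{-1}\partial_jH)$, which defines a positive semidefinite matrix. Differentiating \eqref{MA} twice gives, with $U''$ taken at $\nabla\varphi$,
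\begin{equation}\label{LH}
\mathcal LH=Q+HU''H-H.
\end{equation}

To prove 2., equip $\R^m$ with the Riemannian metric $H$, which is complete by 1. Put $\varphi^l_{ij}=H^{lr}\varphi_{ijr}$. The Christoffel symbols are $\frac12\varphi^l_{ij}$ and the Ricci tensor is $\frac14(Q_{ij}-\varphi^l_{ij}\partial_l\log\det H)$. The density of $\nu$ with respect to the Riemannian volume is $e^{-\psi}$, where $\psi=\frac12(\varphi+U(\nabla\varphi))$. Adding the Riemannian Hessian of $\psi$ to the Ricci tensor gives
$$\tfrac14Q+\tfrac12(H+HU''H)\geq\tfrac12H.$$
This is the curvature condition $CD(\frac12,\infty)$. On a complete manifold it implies 2., see Bakry, Gentil and Ledoux (2014, Chapter 3).

To prove 3., put $\gamma=\sum_{i,j}\Gamma(H_{ij})$. At a given point choose an orthonormal basis in which $H=\mathrm{diag}(h_1,\ldots,h_m)$. The symmetry of the third derivative gives
$$\tr(HQ)=\sum_{i,j,l}\varphi_{ijl}^2\frac{h_i^2+h_j^2+h_l^2}{3h_ih_jh_l}\geq\sum_{i,j,l}\varphi_{ijl}^2\frac{h_ih_j+h_jh_l+h_lh_i}{3h_ih_jh_l}=\gamma.$$
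Hence \eqref{LH} yields $\frac12\mathcal L\|H\|^2\geq2\gamma-\|H\|^2$. Multiply by $\chi^2$, where $0\leq\chi\leq1$ is smooth with compact support, and integrate by parts. Since $\Gamma(\|H\|^2)\leq4\|H\|^2\gamma$, we get for $0<s<1$
$$(2-s)\int\chi^2\gamma\,d\nu\leq\int\|H\|^2d\nu+\frac1s\int\|H\|^2\Gamma(\chi)d\nu.$$
Let $\chi$ tend to $1$ with gradient tending uniformly to $0$, and then let $s\to0$. We obtain $\int\gamma\,d\nu\leq\frac12\int\|H\|^2d\nu$.

An integration by parts gives $\int Hd\nu=\int\nabla\varphi\nabla\varphi^*d\nu=\Cov\Theta$. The inequality of Brascamp and Lieb (1976) says that $\Var_\nu f\leq\int\Gamma(f)d\nu$. Applied to the entries of $H$, it gives
$$\int\|H\|^2d\nu-\|\Cov\Theta\|^2\leq\int\gamma\,d\nu\leq\frac12\int\|H\|^2d\nu.\eqno\square$$

\subsection{The coefficient $\eta$ of a Lipschitz image}

For linear $\Psi$, the next theorem follows from Lemma 4.1 and Fathi's kernel. For nonlinear $\Psi$ we use the usual semigroup representation of a Stein kernel, as in Ledoux, Nourdin and Peccati (2015), and we read the gradient bound as an inequality between matrices.

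\head{Theorem 4.2.} Let $\Theta$ be any log-concave vector of $\R^m$, and let $\Psi$ be an $L$-Lipschitz map from its support to a Euclidean space. Then
$$\eta(\Psi(\Theta))\leq3L^2\|\Cov\Theta\|.$$

\head{Proof.} We may take $\Theta$ centered. We extend $\Psi$ to $\R^m$ by composing with the projection on the support, which is closed and convex.

Suppose first that \eqref{REG} holds and that $\Psi$ is smooth. On the probability space $(\R^m,\nu)$ put $W=\Psi\circ\nabla\varphi$, with coordinates $W_i$, and $B_t=(P_tW)'H^{-1/2}$. Then $B_0B_0^*=\Psi'H\Psi'^*$, so that
$$\|B_0B_0^*\|\leq L^2\|H\|.$$
Part 2. of Lemma 4.1, applied to $f=\<u,W\>$ for every $u$, says that
$$0\leq B_tB_t^*\leq e^{-t}P_t(B_0B_0^*).$$
The norm is convex, and increasing on positive semidefinite matrices. Hence $\|B_tB_t^*\|\leq e^{-t}L^2P_t\|H\|$. It follows that
$$\|B_tB_0^*\|^2=\tr(B_t^*B_tB_0^*B_0)\leq\|B_tB_t^*\|\,\|B_0B_0^*\|\leq e^{-t}L^4\|H\|\,P_t\|H\|.$$
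Since $P_t$ contracts $L^2(\nu)$, part 3. of the lemma gives
$$\E\|B_tB_0^*\|^2\leq2e^{-t}L^4\|\Cov\Theta\|^2.$$
For $G$ as in \eqref{ETA},
$$\E\<W-\E W,G(W)\>=\int_0^\infty\sum_i\E\,\Gamma(P_tW_i,G_i(W))\,dt=\int_0^\infty\E\<B_tB_0^*,G'(W)\>dt.$$
By Cauchy--Schwarz, $\eta(W)\leq2\sqrt2\,L^2\|\Cov\Theta\|$.

In the general case, convolve the distribution of $\Theta$ with $N(0,I_m/j)$, multiply the density by $e^{-\|x\|^2/j}$, normalize and center. The resulting vector $\Theta_j$ satisfies \eqref{REG} with $a=2/j$ and $b=j+2/j$. It converges to $\Theta$ in distribution, with convergence of second moments. Let $\Psi_j$ be smooth $L$-Lipschitz maps converging uniformly to $\Psi$. In \eqref{ETA}, the integrand on the left is continuous with quadratic growth, and the one on the right is bounded and continuous. The inequality therefore passes from $\Psi_j(\Theta_j)$ to $\Psi(\Theta)$. \hfill$\square$

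\vspace{2mm}
For a real $1$-Lipschitz function $g$, the theorem and \eqref{SCALE} give in particular
\begin{equation}\label{VAR}
\Var g(\Theta)\leq3\|\Cov\Theta\|,
\end{equation}
a bound known, with another constant, from Lee and Vempala (2017).

\section{Log-concave mixing distributions}

\subsection{The order of the best approximation}

\head{Theorem 5.1.} Let $V$ be a log-concave random element of $\mathcal P$ with $\E(V)=I_n$. Let $\eps=\|\Cov V\|$ and $\delta=\E\lambda_{\min}(V)$, and let $\kappa$ be the fourth cumulant of $V^{1/2}Z$.
\begin{enumerate}
\item We have
$$c\min(1,\|\kappa\|)^{4/3}\leq\Delta(V)\leq d_{TV}(V^{1/2}Z,Z)\leq\frac{24\,\eps}{\delta^2}.$$
\item If $\|\kappa\|\geq\eps$, then $\Delta(V)\geq c\min(1,\eps)$. The condition holds if the values of $V$ commute, or if $uVu^*\sim V$ for every orthogonal $u$.
\item Let $k\geq2$, and let $X^{(k)}\in\R^{nk}$ consist of $k$ observations sharing the same $V$. Its fourth cumulant $\kappa_k$ satisfies $k\eps\leq\|\kappa_k\|\leq3k\eps$, and
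$$c\min(1,k\eps)\leq\Delta_k(V)\leq d_{TV}(X^{(k)},N(0,I_{nk}))\leq\frac{24\,k\eps}{\delta^2}.$$
\end{enumerate}

\head{Proof.} We start with the upper bound in 1. Note that $0<\delta\leq1$. We may assume $24\eps\leq\delta^2$. Since $\lambda_{\min}$ is $1$-Lipschitz, \eqref{VAR} and Chebyshev's inequality give
$$\pi_0:=\Pr(\lambda_{\min}(V)<\delta/2)\leq12\eps/\delta^2\leq1/2.$$
Let $\tilde V$ be the projection of $V$ on the convex set $\{v\geq\delta I_n/2\}$. It is obtained by raising the small eigenvalues of $V$ to $\delta/2$. Both $\tilde V$ and $\tilde V-V$ are $1$-Lipschitz functions of $V$, and $\Sigma=\E(\tilde V)\geq I_n$. Theorems 3.2 and 4.2 give
$$d_{TV}(V^{1/2}Z,\Sigma^{1/2}Z)\leq \pi_0+4\eps/\delta^2\leq16\eps/\delta^2.$$
For $a\in\mathcal S$ of norm one, the variable $g=\<a,\tilde V-V\>$ vanishes outside an event of probability $\pi_0$. So $(\E g)^2\leq \pi_0\E(g^2)$, and \eqref{VAR} gives
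$$(\E g)^2\leq2\pi_0\Var g\leq72\eps^2/\delta^2.$$
Thus $\|\Sigma-I_n\|\leq9\eps/\delta$. The first bound of Lemma 3.1, along the segment from $I_n$ to $\Sigma$, gives $d_{TV}(\Sigma^{1/2}Z,Z)\leq4\eps/\delta$. The upper bound follows.

For the lower bound in 1., fix $t\in\mathcal P$, and put $Y=t^{-1/2}V^{1/2}Z$ and $d=d_{TV}(Y,Z)$. It suffices to show that $\|\kappa\|\leq Cd^{3/4}$ when $d$ is less than a small absolute constant. Let $p$ be a polynomial of degree at most four with $\E\,p(Z)^2=1$. Then $q(V)=\E(p(Y)^2|V)$ is a polynomial of degree at most four in $V$. For such polynomials of a log-concave vector, $\E\,q(V)^2\leq C(\E|q(V)|)^2$ by Carbery and Wright (2001). With \eqref{HYPER} we deduce that $\E\,p(Y)^4\leq Cm_2^2$, where $m_2=\E\,p(Y)^2$. The Paley--Zygmund and Markov inequalities give
$$c\leq\Pr(p(Y)^2\geq m_2/2)\leq d+2/m_2,$$
so $m_2\leq C$. H\"older's inequality now gives $|\E\,p(Y)-\E\,p(Z)|\leq Cd^{3/4}$.

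Taking Hermite polynomials for $p$, we find that $\|t^{-1}-I_n\|$ and $\|\E\He_4(Y)\|$ are at most $Cd^{3/4}$. By \eqref{HERMITE}, the fourth cumulant of $Y$ is
$$\E\He_4(Y)-3\Sym((t^{-1}-I_n)^{\otimes2}),$$
so it obeys the same bound. Since $t\leq2I_n$, so does $\kappa$.

To prove 2., note that $\eps\leq\eta(V)\leq3\eps$ by \eqref{SCALE} and Theorem 4.2. If $\|\kappa\|\geq\eps$, part 2. of Theorem 3.2 applies with $\rho=1/3$. If the values of $V$ commute, then $AA_1$ is symmetric, so $\beta\geq0$ in \eqref{KAPPA}. If $V$ is orthogonally invariant and $n\geq2$, then $\Cov V$ is a scalar $a\geq0$ on the matrices of trace zero and a scalar $b\geq0$ on the multiples of $I_n$. In that case $\Var(s^*Vs)=\|s\|^4((n-1)a+b)/n$, and
$$\|\kappa\|^2=\frac{3(n+2)}n\left((n-1)a+b\right)^2\geq\frac{(n-1)(n+2)}2a^2+b^2=\eps^2.$$

To prove 3., replace $V$ by $I_k\otimes V$. This preserves log-concavity and $\delta$, and changes $\eps,\beta$ into $k\eps,k\beta$. By \eqref{KAPPA} for $V$ we have $\beta\geq-\eps^2/2$. Therefore
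$$9k^2\eps^2\geq\|\kappa_k\|^2=3k^2\eps^2+6k\beta\geq3k(k-1)\eps^2\geq k^2\eps^2.$$
Parts 1. and 2., applied to $I_k\otimes V$, complete the proof. \hfill$\square$

\head{Example 1.} Let $NV$ be a standard Wishart matrix with $N\geq2n$ degrees of freedom. It is log-concave and orthogonally invariant, and $\Cov V$ is $2/N$ times the identity of $\mathcal S$. Also $\delta\geq(1-\sqrt{n/N})^2$, see Davidson and Szarek (2001). For every $k\geq1$ we obtain
$$c\min(1,kn/N)\leq\Delta_k(V)\leq C\min(1,kn/N).$$
The observations form a product of two Gaussian matrices, the model of Li and Woodruff (2021). Here $\E\|V-I_n\|^2=n(n+1)/N$. For $n\ll N\ll n^2$ this tends to infinity, while $\Delta(V)$ tends to zero.

\head{Example 2.} The upper bound is false without a hypothesis such as log-concavity. Split $\R^n$, with $n=r^4$, into $r^3$ orthogonal subspaces of dimension $r$, with projections $\Pi_j$. Let $V=I_n\pm\frac12\Pi_J$, where the sign and $J$ are uniform and independent. Then $\delta\geq1/2$ and $\eps^2=1/(16r)$. As $r\to\infty$, the statistic $\max_j\left|\|\Pi_jx\|^2/r-1\right|$ tends in probability to $0$ at $x=Z$ and to $1/2$ at $x=V^{1/2}Z$. Hence $d_{TV}(V^{1/2}Z,Z)\to1$.

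\subsection{Other parametrizations}

In applications it is often $V^{-1}$, $\log V$ or a square root of $V$ which is log-concave. On sets where the parametrization is Lipschitz and $V$ is bounded below, these cases are covered by the following statement.

\head{Corollary 5.2.} Let $V=\Psi(\Theta)$, where $\Theta$ is log-concave and $\Psi$ is $L$-Lipschitz. If $V\geq\lambda I_n$ almost surely, with $\lambda>0$, then for every $k\geq1$
$$\Delta_k(V)\leq\frac{kL^2}{\lambda^2}\|\Cov\Theta\|.$$

\head{Proof.} The map $I_k\otimes\Psi$ is $\sqrt kL$-Lipschitz. Apply Theorem 4.2 and part 1. of Theorem 3.2. \hfill$\square$

\head{Example 3.} Consider any graph with $n$ vertices and $e$ edges, and let $p>0$ and $D\in\mathcal P$. Let $K$ have density proportional to $(\det K)^p\exp(-\tr DK)$ on the positive definite matrices whose off-diagonal entries vanish outside the edges. This is the $G$-Wishart distribution, the setting of the application cited by Letac and Massam (2018). For $0<a<b$, let $\Omega$ be the event $aI_n\leq K\leq bI_n$. Then
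$$\Delta_k(K^{-1})\leq\left(\frac ba\right)^4\frac{k\sqrt{n+e}}p+\Pr(\Omega^c).$$
Indeed, given $\Omega$, the matrix $K$ is log-concave on a space of dimension $n+e$, and the Hessian of its potential is at least $p/b^2$. By the Brascamp--Lieb inequality its covariance has norm at most $b^2\sqrt{n+e}/p$. We apply Corollary 5.2 with $L=a^{-2}$ and $\lambda=1/b$. Neither decomposability of the graph nor the normalizing constant is needed.

\subsection{One observation and non identifiability}

Letac and Massam (2018) observe that the mixture depends only on the distributions of the variables $s^*Vs$, so that different mixing distributions can produce the same mixture. We use this to show that the lower bound in \eqref{MAIN} does not extend to $k=1$.

\head{Example 4.} Let $N=2^r$. Choose real symmetric matrices $J_1,\ldots,J_r$ of order $N$ which anticommute and have square $I_N$ (the Hurwitz--Radon construction, see Shapiro, 2000). For $x\in\R^r$ and $y\in\R^N$ we have $\|\sum_ix_iJ_iy\|=\|x\|\,\|y\|$.

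Let $B$ be uniform on the ball $\|B\|\leq1/2$ of the $r\times N$ matrices, and let $\theta^*$ be its first row. Let $B_1$ be the matrix with rows $\theta^*J_1,\ldots,\theta^*J_r$, and put
$$V=\begin{pmatrix}I_r&B\\B^*&I_N\end{pmatrix},\qquad V_1=\begin{pmatrix}I_r&B_1\\B_1^*&I_N\end{pmatrix}.$$
Both are log-concave, have mean $I_{r+N}$ and are at least $I_{r+N}/2$. By spherical symmetry, $x^*By$ and $x^*B_1y$ both have the distribution of $\|x\|\,\|y\|B_{11}$. Therefore $V^{1/2}Z\sim V_1^{1/2}Z$.

Let $\sigma^2=\E(B_{11}^2)=1/(4rN+8)$. The only nonzero eigenvalue of $\Cov V$ is $2\sigma^2$, with multiplicity $rN$. That of $\Cov V_1$ is $2r\sigma^2$, with multiplicity $N$. Thus $\eps(V_1)=\sqrt r\,\eps(V)\leq1$.

Choose an integer $M$ with $1\leq\sqrt M\eps(V_1)\leq2$. Let $W$ and $W_1$ be block diagonal, with $M$ independent copies of $V$ and of $V_1$ respectively. They give the same mixture, while $\eps(W)\leq2/\sqrt r$ and $\eps(W_1)\geq1$. Corollary 5.2 and Theorem 5.1 give
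$$\Delta_1(W_1)=\Delta_1(W)\leq8/\sqrt r,\qquad\Delta_2(W_1)\geq c.$$
As $r\to\infty$, one observation from $N(0,W_1)$ becomes normal, and two observations do not.

\head{Remarks.}
\begin{enumerate}
\item In the cases covered by parts 2. and 3. of Theorem 5.1, the normal distribution with the same covariance as the observations is optimal up to a factor $C/\delta^2$. We do not know whether the dependence on $\delta$ can be removed.
\item For one observation with $\|\kappa\|$ much smaller than $\eps$, the two bounds in part 1. do not match. We do not know whether, for log-concave $V$ with $\delta$ bounded below, $\|\kappa\|\to0$ is then sufficient for $\Delta(V)\to0$.
\end{enumerate}

\section{References}

\rf{Bakry, D., Gentil, I. and Ledoux, M.} (2014) \textit{Analysis and Geometry of Markov Diffusion Operators}, Springer, Cham.

\rf{Brascamp, H. J. and Lieb, E. H.} (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \textit{J. Funct. Anal.} \textbf{22}, 366--389.

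\rf{Brennan, M., Bresler, G. and Huang, B.} (2021) De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions, arXiv 2103.14011.

\rf{Caffarelli, L. A.} (1990) Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \textit{Ann. of Math.} \textbf{131}, 135--150.

\rf{Caffarelli, L. A.} (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. \textit{Comm. Math. Phys.} \textbf{214}, 547--563.

\rf{Carbery, A. and Wright, J.} (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \textit{Math. Res. Lett.} \textbf{8}, 233--248.

\rf{Celli, L. and Peccati, G.} (2025) Entropic bounds for conditionally Gaussian vectors and applications to neural networks, arXiv 2504.08335.

\rf{Chen, Y. and Klartag, B.} (2026) Digesting the proof of the sharp thin-shell inequality, preprint.

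\rf{Cordero-Erausquin, D. and Klartag, B.} (2015) Moment measures. \textit{J. Funct. Anal.} \textbf{268}, 3834--3866.

\rf{Courtade, T. A., Fathi, M. and Pananjady, A.} (2019) Existence of Stein kernels under a spectral gap, and discrepancy bounds. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{55}, 777--790.

\rf{Davidson, K. R. and Szarek, S. J.} (2001) Local operator theory, random matrices and Banach spaces, in \textit{Handbook of the Geometry of Banach Spaces}, Vol. 1, North-Holland, 317--366.

\rf{Devroye, L., Mehrabian, A. and Reddad, T.} (2018) The total variation distance between high-dimensional Gaussians with the same mean, arXiv 1810.08693.

\rf{Fathi, M.} (2019) Stein kernels and moment maps. \textit{Ann. Probab.} \textbf{47}, 2172--2185.

\rf{Favaro, S., Hanin, B., Marinucci, D., Nourdin, I. and Peccati, G.} (2025) Quantitative CLTs in deep neural networks. \textit{Probab. Theory Related Fields} \textbf{191}.

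\rf{Klartag, B.} (2014) Logarithmically-concave moment measures I, in \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{2116}, Springer, 231--260.

\rf{Klartag, B. and Lehec, J.} (2025) Thin-shell bounds via parallel coupling, arXiv 2507.15495.

\rf{Kolesnikov, A. V.} (2014) Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \textit{Discrete Contin. Dyn. Syst.} \textbf{34}, 1511--1532.

\rf{Ledoux, M., Nourdin, I. and Peccati, G.} (2015) Stein's method, logarithmic Sobolev and transport inequalities. \textit{Geom. Funct. Anal.} \textbf{25}, 256--306.

\rf{Lee, Y. T. and Vempala, S.} (2017) Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion, in \textit{Proceedings of FOCS 2017}.

\rf{Letac, G. and Massam, H.} (2018) Gaussian approximation of Gaussian scale mixtures, arXiv 1810.02036.

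\rf{Letwin, B.} (2026) The KLS constant is $O(\log^{1/4}n)$, preprint.

\rf{Li, Y. and Woodruff, D. P.} (2021) The product of Gaussian matrices is close to Gaussian, in \textit{Proceedings of APPROX/RANDOM 2021}.

\rf{Nourdin, I. and Peccati, G.} (2015) The optimal fourth moment theorem. \textit{Proc. Amer. Math. Soc.} \textbf{143}, 3123--3133.

\rf{Shapiro, D. B.} (2000) \textit{Compositions of Quadratic Forms}, de Gruyter, Berlin.

\rf{Trevisan, D.} (2023) Wide deep neural networks with Gaussian weights are very close to Gaussian processes, arXiv 2312.11737.

\end{document}
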